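# THE POSSIBLE GMRES ITERATION COUNTS OF THE SHIFT-SPLITTING PRECONDITIONER FOR POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a fixed, possibly non-Hermitian, positive definite linear system and a fixed tolerance, let $\mathrm{IT}(\alpha)$ be the number of steps taken by unrestarted GMRES, preconditioned from the right by exact solves with the shift-splitting matrix $\frac12(\alpha I+A)$. It is proved that, for $\alpha<\beta$ and $k=\mathrm{IT}(\alpha)$,
$$k\le \mathrm{IT}(\beta)\le\Big\lceil \frac{\beta}{\alpha}\,\big(k+2k^{1/3}\big)\Big\rceil .$$
For each fixed ratio $\beta/\alpha$, the term $k^{1/3}$ has the best possible order. Asymptotically there is no other restriction: a positive function $\phi$ is a limit of scaled iteration counts if and only if $\phi(\alpha)$ is nondecreasing and $\phi(\alpha)/\alpha$ is nonincreasing. For Hermitian positive definite matrices the same results hold with the shifts replaced by their square roots.

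*Mathematics subject classification:* 65F10, 65F08, 41A20.

*Key words:* Non-Hermitian positive definite matrix, Shift splitting, Preconditioning, GMRES, Lower bound, Incomplete polynomial.

## 1. Introduction

Consider the system of linear equations
$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad 0\ne b\in\mathbb C^n, \tag{1}$$
where $A$ is *positive definite*, which means that its Hermitian part $H=\frac12(A+A^*)$ has positive eigenvalues. Extending the Hermitian method of [2], Bai, Yin and Su [1] proposed to precondition (1) by
$$M(\alpha)=\tfrac12(\alpha I+A),\qquad \alpha>0 .$$
They enclosed the eigenvalues of $M(\alpha)^{-1}A$ in a rectangle and used it to estimate the convergence factor of GMRES [13]. In experiments with incomplete factorizations of $M(\alpha)$ they observed an irregular dependence of the iteration count on $\alpha$, and they left the determination of the best shift open. The preconditioner has since been carried over to other problems; see, e.g., [5].

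Two lines of work bear on the influence of the shift. The first gives upper bounds for one shift at a time, through eigenvalues or fields of values; see [3, 6] for GMRES in general and [7] for shifted Helmholtz problems. Such bounds cannot compare two runs on the same system, because either run may be much faster than its bound. The second prescribes the behaviour of GMRES. Greenbaum, Pták and Strakoš [9] showed that every nonincreasing convergence curve can occur. Matalon and Spillane [11] showed that two curves ending at the same step can be prescribed simultaneously for two inner products, or for left and right preconditioning. One might therefore expect the runs for different shifts to be essentially unrelated as well.

In this paper we determine how they are related when $M(\alpha)$ is applied exactly and GMRES minimizes the true residual without restarts. Dividing the shift by $t>1$ never increases the iteration count, and asymptotically it divides the count by at most $t$. This holds for every positive definite matrix, every right-hand side and every tolerance, with no dependence on the order, the conditioning or the nonnormality of $A$. For fixed $t$ we also find the order of the second term. We then construct systems showing that every curve of iteration count against shift that obeys these two rules occurs in the limit of large counts. To our knowledge, neither the comparison nor its converse has been given before.

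The monotonicity in $\alpha$ is elementary. The opposite inequality is reduced to a problem on incomplete polynomials, whose leading-order answer goes back to Lorentz [10] and to Saff and Varga [14]. We need a bound for every degree and obtain it by the classical arguments of Prüfer and Sonin; see [16] for the latter. Our examples use the minimax principle for normal matrices, as in [8], and logarithmic potentials of discrete spectra, as in [4].

The paper is arranged as follows. Section 2 compares two shifts, and Section 3 shows that the comparison is sharp. Section 4 characterizes the possible iteration curves. Section 5 applies the results to the choice of the shift, and Section 6 contains concluding remarks.

## 2. The Comparison of Two Shifts

We use the Euclidean norm, exact arithmetic and the initial vector zero, and $\imath$ denotes the imaginary unit. Since $AM(\alpha)^{-1}=2A(\alpha I+A)^{-1}$, the $k$-th relative residual norm of right-preconditioned GMRES is
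$$r_k(\alpha)=\min_{f\in\mathcal R_k(\alpha)}\frac{\|f(A)b\|}{\|b\|},\qquad 
\mathcal R_k(\alpha)=\Big\{\frac{p(s)}{(1+s/\alpha)^k}:\ \deg p\le k,\ p(0)=1\Big\}.$$
We fix a tolerance $\varepsilon\in(0,1)$ and put $\mathrm{IT}(\alpha)=\min\{k: r_k(\alpha)\le\varepsilon\}$.

Two cases are treated together:

- the *general case*, where $A$ is any positive definite matrix, $\Gamma=\imath\mathbb R$ and $\gamma=1$;
- the *Hermitian case*, where $A$ is Hermitian positive definite, $\Gamma=[0,\infty)$ and $\gamma=\frac12$.

In both cases, a rational function $m$ without poles in $\Re(s)\ge0$ satisfies
$$\|m(A)\|\le\sup_{s\in\Gamma}|m(s)|. \tag{2}$$
In the general case this is von Neumann's inequality [12] for the Cayley transform of $A$, which is a contraction. In the Hermitian case it follows from the spectral theorem.

For $0<\alpha<\beta$ we write $t=(\beta/\alpha)^\gamma$. For integers $K\ge k\ge1$, let
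$$\mathcal M_{k,K}=\Big\{\frac{(1+s/\alpha)^k\,w(s)}{(1+s/\beta)^K}:\ \deg w\le K-k,\ w(0)=1\Big\}.$$
We call $m\in\mathcal M_{k,K}$ a *multiplier* if $|m|\le1$ on $\Gamma$. Multiplication by $m$ maps $\mathcal R_k(\alpha)$ into $\mathcal R_K(\beta)$. By (2), the existence of a multiplier therefore implies $r_K(\beta)\le r_k(\alpha)$ for every system. The following lemma supplies multipliers.

**Lemma 2.1.** *Let $t>1$, and let $k\ge1$ and $K\ge t(k+2k^{1/3})$ be integers. Then there is a real polynomial $P$ of degree at most $K$, divisible by $y^k$, such that $P(t^{-2})=1$ and $0\le P(y)\le1$ for $t^{-2}\le y\le1$.*

*Proof.* Let $L_K$ be the Legendre polynomial of degree $K$, and consider the associated Legendre function
$$v=\sin^k\theta\;L_K^{(k)}(\cos\theta),\qquad 0<\theta\le\pi/2 .$$
As $L_K^{(k)}$ is even or odd, $v^2=P_0(\sin^2\theta)$ for a polynomial $P_0$ of degree $K$ divisible by $y^k$. In the variable $\xi=\log\tan(\theta/2)\in(-\infty,0]$, the associated Legendre equation reads
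$$v''+qv=0,\qquad q=u^2-k^2,\qquad u=\sqrt{K(K+1)}\,\sin\theta .$$
The function $q$ is increasing, and $u'=u\cos\theta\le u$.

Because $L_K^{(k)}(1)>0$, both $v$ and $v'$ are positive near $\xi=-\infty$. While $q\le0$ and $v>0$ we have $v''\ge0$. Hence $v$ and $v'$ remain positive up to and including the point where $u=k$.

Put $\kappa=k+2k^{1/3}<K$, and suppose that $v'>0$ on the whole interval where $k\le u\le\kappa$. There the angle $\psi=\arctan(\sqrt q\,v/v')$ lies in $[0,\pi/2)$, and for $u>k$ it satisfies
$$\psi'=\sqrt q+\frac{q'}{4q}\sin2\psi\ge\sqrt q .$$
Integrating, and substituting $u=k+k^{1/3}z$ and $h=k^{-2/3}\le1$, we obtain
$$\frac\pi2>\int_k^{\kappa}\frac{\sqrt{u^2-k^2}}{u}\,du=\int_0^2\frac{\sqrt{2z+hz^2}}{1+hz}\,dz .$$
The last integrand decreases in $h$. For $h=1$ the integral equals $\sqrt8-\arccos\frac13>1.59$, which is a contradiction.

Thus $v'$ has a first zero $\xi_1$, at which $v>0$ and $k<u\le\kappa$. For $\xi\ge\xi_1$,
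$$\big(v^2+(v')^2/q\big)'=-q'(v')^2/q^2\le0,$$
so that $v^2\le v(\xi_1)^2$ on $[\xi_1,0]$. Let $y_1$ be the value of $\sin^2\theta$ at $\xi_1$. Then $y_1\le\kappa^2/K^2\le t^{-2}$, and $0\le P_0\le P_0(y_1)$ on $[y_1,1]$. The polynomial $P(y)=P_0(t^2y_1y)/P_0(y_1)$ has the required properties. $\square$

**Theorem 2.2. (The comparison theorem).** *In either case, let $0<\alpha<\beta$, $t=(\beta/\alpha)^\gamma$, $k\ge1$ and $K=\lceil t(k+2k^{1/3})\rceil$. Then every system (1) satisfies*
$$r_K(\beta)\le r_k(\alpha)\le r_k(\beta).$$
*Consequently,*
$$\mathrm{IT}(\alpha)\le \mathrm{IT}(\beta)\le\Big\lceil t\big(\mathrm{IT}(\alpha)+2\,\mathrm{IT}(\alpha)^{1/3}\big)\Big\rceil. \tag{3}$$

*Proof.* The function $\big((1+s/\beta)/(1+s/\alpha)\big)^k$ has modulus at most one on $\Gamma$, and multiplication by it maps $\mathcal R_k(\beta)$ into $\mathcal R_k(\alpha)$. Hence $r_k(\alpha)\le r_k(\beta)$ by (2).

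It remains to find a multiplier in $\mathcal M_{k,K}$. Let $P$ be given by Lemma 2.1. In the Hermitian case $t^{-2}=\alpha/\beta$, and we take $m(s)=P\big((\alpha+s)/(\beta+s)\big)$. In the general case, for real $\omega$,
$$P\Big(\frac{\alpha^2+\omega^2}{\beta^2+\omega^2}\Big)=\frac{(1+\omega^2/\alpha^2)^k\,W(\omega)}{(1+\omega^2/\beta^2)^K},$$
where $W$ is a nonnegative polynomial of degree at most $2(K-k)$ with $W(0)=1$. Thus $W(\omega)=|w(\imath\omega)|^2$ for a polynomial $w$ with $\deg w\le K-k$ and $w(0)=1$. The corresponding $m\in\mathcal M_{k,K}$ satisfies $|m(\imath\omega)|^2\le1$. $\square$

The argument also limits what can be gained by varying the shift. Suppose that flexible GMRES [13] uses the shift $\alpha_i$ in $k_i$ of its steps. Its residual has the form $p(A)\prod_i(I+A/\alpha_i)^{-k_i}b$, with $p(0)=1$ and $\deg p\le\sum_i k_i$. Multiplying by one of the above functions for each $i$, we see that GMRES with the fixed shift $\beta$ reaches a residual at least as small within
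$$\sum_{\alpha_i\ge\beta}k_i+\sum_{\alpha_i<\beta}\Big\lceil(\beta/\alpha_i)^\gamma\big(k_i+2k_i^{1/3}\big)\Big\rceil$$
steps.

The analysis in [1] uses left preconditioning, which minimizes $\|(I+A/\alpha)^{-1}f(A)b\|$ over $f\in\mathcal R_k(\alpha)$. This minimum lies between $r_{k+1}(\alpha)\|b\|$ and $r_k(\alpha)\|b\|$. If the iteration stops when the minimum is at most $\varepsilon\|b\|$, it therefore takes $\mathrm{IT}(\alpha)$ or $\mathrm{IT}(\alpha)-1$ steps. If it stops on the true residual, it takes at least $\mathrm{IT}(\alpha)$ steps.

## 3. The Extremal Systems

We first give a device that frees our constructions from the size of the tolerance. Let $A_0$ be a diagonal matrix of order $d$ with distinct entries in $\Re(s)>0$, and let $b_0\in\mathbb C^d$ have no zero entry. For $1\le k\le d+1$, define
$$\mathcal H_k(\alpha)=\Big\{\frac{s\,p(s)}{(1+s/\alpha)^k}:\deg p<k\Big\},\qquad
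E_k(\alpha)=\min_{h\in\mathcal H_k(\alpha),\ h'(0)=1}\|h(A_0)b_0\| .$$

**Lemma 3.1.** *For the system with $A=\mathrm{diag}(\eta,A_0)$ and $b=(1,\eta b_0^T)^T$,*
$$\lim_{\eta\downarrow0}r_k(\alpha)=\frac{E_k(\alpha)}{\sqrt{1+E_k(\alpha)^2}} .$$

*Proof.* The elements of $\mathcal R_k(\alpha)$ are the functions $f=1-h/\eta$ with $h\in\mathcal H_k(\alpha)$, and
$$f(A)b=\begin{pmatrix}1\\ \eta b_0\end{pmatrix}-\begin{pmatrix}h(\eta)/\eta\\ h(A_0)b_0\end{pmatrix}.$$
As $\eta\to0$, the last vector, viewed as a linear map of $h$, converges to $h\mapsto(h'(0),h(A_0)b_0)$. This limit is injective because $k\le d+1$, so the least-squares minima converge. Since $\|b\|\to1$, we get
$$r_k(\alpha)^2\to\min_{z\in\mathbb C}\big(|1-z|^2+|z|^2E_k(\alpha)^2\big)=\frac{E_k(\alpha)^2}{1+E_k(\alpha)^2}. \qquad\square$$

For fixed $\alpha<\beta$, let $K_*(k)$ be the largest value of $\mathrm{IT}(\beta)$ among all systems of the case under consideration, of any order, for which $\mathrm{IT}(\alpha)\le k$. The next theorem shows that multipliers lose nothing, and that the term $k^{1/3}$ in (3) is necessary.

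**Theorem 3.2. (The sharpness theorem).** *In either case, $K_*(k)$ is the least $K$ for which $\mathcal M_{k,K}$ contains a multiplier, and it is attained by a diagonal system. In particular, it does not depend on $\varepsilon$. For fixed $t>1$,*
$$0<\liminf_{k\to\infty}\frac{K_*(k)-tk}{k^{1/3}}\le\limsup_{k\to\infty}\frac{K_*(k)-tk}{k^{1/3}}\le2t. \tag{4}$$

*Proof.* Let $K_0$ be the least such $K$. We know from Section 2 that $K_*(k)\le K_0$. The only member of $\mathcal M_{k,k}$ is not a multiplier, so $K:=K_0-1\ge k$.

The minimum of $\sup_\Gamma|m|$ over the finite-dimensional affine space $\mathcal M_{k,K}$ is attained, and hence exceeds one. By compactness of the unit sphere in the span of $\mathcal M_{k,K}$, there is a finite set $S$ with
$$\inf_{m\in\mathcal M_{k,K}}\ \max_{s\in S}|m(s)|>1 .$$
We may take $S$ in the open right half-plane, and in $(0,\infty)$ in the Hermitian case, and we may assume $|S|\ge K$. The expression $\sum_{s\in S}\pi_s|m(s)|^2$ is convex in $m$ and linear in the probability vector $\pi$. By the minimax theorem [15], some $\pi$ satisfies
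$$\inf_{m\in\mathcal M_{k,K}}\sum_{s\in S}\pi_s|m(s)|^2>1. \tag{5}$$
Mixing $\pi$ with a small multiple of the uniform distribution makes all $\pi_s$ positive and preserves (5).

Choose distinct positive numbers $\lambda_1,\dots,\lambda_{k-1}\notin S$, and put
$$h_0(s)=\frac{s\prod_{j}(1-s/\lambda_j)}{(1+s/\alpha)^k}.$$
Let $A_0$ have as diagonal entries the $\lambda_j$ and the points of $S$. Let $b_0$ have the entry $\Omega>0$ at each $\lambda_j$ and the entry $\sqrt{\pi_s}/|h_0(s)|$ at $s\in S$. Then $E_k(\alpha)\le\|h_0(A_0)b_0\|=1$.

Suppose that $E_K(\beta)\le1$ for arbitrarily large $\Omega$. The minimizers are bounded, since $|S|\ge K$. A subsequence therefore converges to some $h\in\mathcal H_K(\beta)$ with $h'(0)=1$ that vanishes at every $\lambda_j$. Then $m=h/h_0$ belongs to $\mathcal M_{k,K}$ and $\sum_s\pi_s|m(s)|^2\le1$, contrary to (5).

Hence $E_k(\alpha)<E_K(\beta)$ for large $\Omega$. We rescale $b_0$ so that $\varepsilon/\sqrt{1-\varepsilon^2}$ lies strictly between these two numbers. Lemma 3.1 gives a diagonal system with $\mathrm{IT}(\alpha)\le k$ and $\mathrm{IT}(\beta)>K$. Thus $K_*(k)=K_0$.

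The upper bound in (4) follows from Theorem 2.2. For the lower bound, a multiplier $m\in\mathcal M_{k,K}$ yields a real rational function
$$F(z)=\frac{(1-z)^k\,W(z)}{(1-z/t^2)^K},\qquad \deg W\le K-k,$$
with $F(0)=1$ and $|F|\le1$ on $(-\infty,0]$. In the general case we define it by
$$F(-\omega^2)=\tfrac12\big(|m(\imath\alpha\omega)|^2+|m(-\imath\alpha\omega)|^2\big),$$
and in the Hermitian case by $F(z)=\Re\big(m(-\alpha z)\big)$ for $z\le0$. The maximum principle gives
$$|F(s^2)|\le\Big|\frac{1-s}{1+s}\Big|^k\,\Big|\frac{t+s}{t-s}\Big|^K,\qquad \Re(s)\ge0. \tag{6}$$

If the lower bound in (4) fails, then along a sequence $k\to\infty$ there are multipliers with $K=tk+o(k^{1/3})$. Here we have used $\mathcal M_{k,K}\subset\mathcal M_{k,K+1}$ to increase $K$ if necessary. For $s=k^{-1/3}\sigma$, the logarithm of the right-hand side of (6) is
$$\Re\Big(2\Big(\frac Kt-k\Big)s-\frac23\Big(k-\frac K{t^3}\Big)s^3\Big)+O(k|s|^5).$$
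It converges, locally uniformly in $\sigma$, to $-c\,\Re(\sigma^3)$, where $c=\frac23(1-t^{-2})>0$.

The functions $F(k^{-2/3}z)$ are therefore locally bounded, and a subsequence converges to an entire function $G$. This function is real on the real axis and satisfies
$$G(0)=1,\qquad G(z)\le1\quad(z<0),\qquad G(z)\le e^{-cz^{3/2}}\quad(z>0).$$
The origin is a maximum of $G$ on the real axis, so $G(z)=1+O(z^2)$. This contradicts the last inequality for small $z>0$. $\square$

## 4. The Admissible Iteration Curves

Inequality (3) involves only two shifts. Further restrictions on three or more shifts, such as concavity, are conceivable. We now show that asymptotically there are none. The eigenvalues of our examples are distributed according to the following densities.

**Lemma 4.1.** *Let $0<\phi<\phi'$ and $a,a'>0$ satisfy $\phi'a'<\phi a$. For every sufficiently large $R$ there is a bounded, positive, even density $\mu$ on $[-R,R]$, of total mass $\phi'-\phi$, such that the continuous function*
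$$U(\tau)=\int\log|\tau-\sigma|\,\mu(\sigma)\,d\sigma+\frac\phi2\log(\tau^2+a^2)-\frac{\phi'}2\log(\tau^2+a'^2)$$
*is positive on $[-R,R]$.*

*Proof.* Put $g=\phi a/\phi'$, so that $a'<g<a$. On the whole real line, consider
$$\mu_0(\sigma)=\frac1\pi\Big(\frac{\phi'g}{\sigma^2+g^2}-\frac{\phi a}{\sigma^2+a^2}\Big)=\frac{\phi a\,(a^2-g^2)}{\pi(\sigma^2+g^2)(\sigma^2+a^2)} .$$
This density is positive, has mass $\phi'-\phi$, and is $O(\sigma^{-4})$ at infinity. By the Poisson formula
$$\frac1\pi\int_{\mathbb R}\frac{a\log|\tau-\sigma|}{\sigma^2+a^2}\,d\sigma=\frac12\log(\tau^2+a^2),$$
the function $U$ belonging to $\mu_0$ is $\frac{\phi'}2\log\frac{\tau^2+g^2}{\tau^2+a'^2}$. For $R\ge1$ it is at least a fixed positive multiple of $R^{-2}$ on $[-R,R]$.

Remove the mass of $\mu_0$ outside $[-R,R]$, which is $O(R^{-3})$, and spread it uniformly over $[-1,1]$. This changes $U$ by $O(R^{-3}\log R)$, uniformly on $[-R,R]$. Hence $U$ stays positive for large $R$. $\square$

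The next theorem prescribes the exact iteration counts at finitely many shifts.

**Theorem 4.2. (The prescription theorem).** *In either case, let $0<\alpha_1<\dots<\alpha_J$, and let*
$$0<\phi_1<\dots<\phi_J,\qquad \phi_1/\alpha_1^{\gamma}>\dots>\phi_J/\alpha_J^{\gamma}.$$
*Then there is $c>0$ such that, for every sufficiently large integer $\nu$ and $k_j=\lfloor\nu\phi_j\rfloor$, some diagonal system of order $k_J$ satisfies*
$$r_{k_j-1}(\alpha_j)\ge1-e^{-c\nu},\qquad r_{k_j}(\alpha_j)\le e^{-c\nu},\qquad j=1,\dots,J.$$
*In particular, $\mathrm{IT}(\alpha_j)=k_j$ for all $j$ whenever $e^{-c\nu}\le\varepsilon<1-e^{-c\nu}$.*

*Proof.* By Lemma 3.1, it suffices to find $A_0$ of order $k_J-1$ and $b_0$ such that
$$E_{k_j}(\alpha_j)<e^{-c\nu},\qquad E_{k_j-1}(\alpha_j)>e^{c\nu},\qquad j=1,\dots,J. \tag{7}$$
We pass to the variable $z=1/s$, and put $X=A_0^{-1}$ and $a_j=1/\alpha_j$. Then
$$E_k(\alpha_j)=\min\big\{\|p(X)(X+a_jI)^{-k}b_0\|:\ p\text{ monic},\ \deg p=k-1\big\}.$$

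*Step 1: discretization.* For $l=2,\dots,J$, apply Lemma 4.1 with
$$(\phi,\phi',a,a')=(\phi_{l-1},\ \phi_l,\ a_{l-1}^\gamma,\ a_l^\gamma)$$
and a common $R$. We obtain densities $\mu_l$ and functions $U_l$, and we choose $c>0$ with $U_l\ge5c$ on $[-R,R]$ for all $l$.

In the general case, divide $[-R,R]$ into $k_l-k_{l-1}$ intervals of equal $\mu_l$-mass. In the Hermitian case, divide $[0,R]$ in this way. Take the $\mu_l$-median of each interval. Since the densities are bounded, there is $c_1>0$, independent of $\nu$, such that the medians for one $l$ are at least $2c_1/\nu$ apart and at least $c_1/\nu$ from the endpoints. Move each median to a nearest point of the grid $\frac{c_1}{J\nu}(l+J\mathbb Z)$, and call the resulting set $T_l$.

The sets $T_l$ are disjoint, and the points of their union are at least $c_0/\nu$ apart, where $c_0=c_1/J$. In the Hermitian case this remains true after their negatives are adjoined. The counting measure of $T_l$, divided by $\nu$, converges weakly to $\mu_l$ in the general case, and to $2\mu_l$ on $[0,R]$ in the Hermitian case.

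In the general case it follows that
$$\frac1\nu\sum_{\sigma\in T_l,\ \sigma\ne\tau}\log|\tau-\sigma|=\int\log|\tau-\sigma|\,\mu_l(\sigma)\,d\sigma+o(1), \tag{8}$$
uniformly for $\tau\in T_2\cup\dots\cup T_J$. Indeed, for the kernel $\log\max\{|\tau-\sigma|,\delta\}$ with fixed $\delta>0$, this follows from weak convergence and equicontinuity. The truncation changes the integral by $O(\delta)$. By the separation of the points, it changes the left-hand side by at most
$$\frac2\nu\sum_{1\le i\le\nu\delta/c_0}\log\frac{\nu\delta}{c_0\,i}\le\frac{2\delta}{c_0}.$$
Letting $\delta\to0$ proves (8). In the Hermitian case we apply the same argument to $T_l\cup(-T_l)$. It gives (8) with $\log|\tau^2-\sigma^2|$ on the left and twice the integral on the right.

*Step 2: the eigenvalues.* For $l\ge2$, let $Y_l=\{\imath\tau:\tau\in T_l\}$ in the general case and $Y_l=\{\tau^2:\tau\in T_l\}$ in the Hermitian case. Let $Y_1$ consist of any $k_1-1$ further positive numbers. Put
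$$Z_j=Y_1\cup\dots\cup Y_j,\qquad \Pi_j(z)=\prod_{\zeta\in Z_j}(z-\zeta),\qquad h_j(z)=\frac{\Pi_j(z)}{(z+a_j)^{k_j}},$$
so that $|Z_j|=k_j-1$. For $\zeta\in Y_l$ and $1\le i<l\le j$,
$$\frac{h_j'(\zeta)}{h_i(\zeta)}=\frac{(\zeta+a_i)^{k_i}}{(\zeta+a_j)^{k_j}}\prod_{\zeta'\in Z_j\setminus Z_i,\ \zeta'\ne\zeta}(\zeta-\zeta').$$
Let $\tau\in T_l$ correspond to $\zeta$. By Step 1 and telescoping,
$$\frac1\nu\log\Big|\frac{h_j'(\zeta)}{h_i(\zeta)}\Big|=\frac1\gamma\big(U_{i+1}(\tau)+\dots+U_j(\tau)\big)+o(1)$$
uniformly. Hence, for large $\nu$,
$$|h_j'(\zeta)|>e^{4c\nu}|h_i(\zeta)|,\qquad \zeta\in Y_l,\quad 1\le i<l\le j. \tag{9}$$
These are finitely many strict inequalities. In the general case we may therefore move all the points slightly to the right, keeping them distinct and preserving (9). Now $Z_J$ lies in the open right half-plane, and we take $X=\mathrm{diag}(\zeta)_{\zeta\in Z_J}$.

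*Step 3: the right-hand side.* Define the entries of $b_0$ by
$$b_\zeta=\frac{e^{2c\nu}}{\min_j|h_j'(\zeta)|}\quad(\zeta\in Y_1),\qquad 
b_\zeta=\frac{e^{-2c\nu}}{\max_{i<l}|h_i(\zeta)|}\quad(\zeta\in Y_l,\ l\ge2).$$
From this definition and (9), for every $j$,
$$|b_\zeta h_j(\zeta)|\le e^{-2c\nu}\quad(\zeta\notin Z_j),\qquad |b_\zeta h_j'(\zeta)|\ge e^{2c\nu}\quad(\zeta\in Z_j).$$
Since $h_j$ vanishes on $Z_j$, the first inequality gives $E_{k_j}(\alpha_j)\le\sqrt{k_J}\,e^{-2c\nu}$.

For the other bound, let $p$ be monic of degree $k_j-2$, and put $h(z)=p(z)/(z+a_j)^{k_j-1}$. Comparing leading coefficients in the Lagrange interpolation formula on $Z_j$, we find
$$1=\sum_{\zeta\in Z_j}\frac{p(\zeta)}{\Pi_j'(\zeta)}=\sum_{\zeta\in Z_j}\frac{b_\zeta\,h(\zeta)}{(\zeta+a_j)\,b_\zeta\,h_j'(\zeta)} .$$
As $|\zeta+a_j|\ge a_J$, the Cauchy–Schwarz inequality gives $\|h(X)b_0\|\ge a_Je^{2c\nu}/\sqrt{k_J}$. Since $k_J=O(\nu)$, both inequalities in (7) hold for large $\nu$. $\square$

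Together, Theorems 2.2 and 4.2 describe all limiting curves.

**Theorem 4.3. (The characterization theorem).** *In either case, fix $\varepsilon\in(0,1)$, and let $\phi:(0,\infty)\to(0,\infty)$. The following statements are equivalent.*

*(i) There is a sequence of systems whose iteration counts satisfy $\mathrm{IT}_\nu(\alpha)/\nu\to\phi(\alpha)$ for every $\alpha>0$.*

*(ii) The function $\phi(\alpha)$ is nondecreasing and $\phi(\alpha)/\alpha^\gamma$ is nonincreasing.*

*When (ii) holds, the systems can be chosen diagonal and the convergence is locally uniform.*

*Proof.* Dividing (3) by $\nu$ and letting $\nu\to\infty$ shows that (i) implies (ii).

Assume (ii). Then $\phi$ is continuous. For $0<\delta<1$, the function $\phi_\delta(\alpha)=\phi(\alpha)^{1-\delta}\alpha^{\delta/4}$ is strictly increasing, and $\phi_\delta(\alpha)/\alpha^\gamma$ is strictly decreasing. For each integer $i\ge2$, choose $\delta$ such that $|\phi_\delta-\phi|\le1/i$ on $[1/i,i]$, and take a grid of mesh at most $1/i$ in this interval.

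By Theorem 4.2, for every $\nu$ beyond some $\nu_i$ there is a diagonal system with $\mathrm{IT}(\alpha)=\lfloor\nu\phi_\delta(\alpha)\rfloor$ at all grid points. We take the $\nu_i$ strictly increasing and use these systems for $\nu_i\le\nu<\nu_{i+1}$. Since $\mathrm{IT}_\nu$ is nondecreasing and $\phi$ is continuous, $\mathrm{IT}_\nu/\nu\to\phi$ locally uniformly. $\square$

In doubly logarithmic coordinates, the limiting curves are thus exactly the Lipschitz curves with slopes in $[0,1]$, or in $[0,\frac12]$ for Hermitian matrices. Plateaus and stretches of maximal slope can alternate in any pattern. We note that the systems constructed here may be extremely ill-conditioned, and that their right-hand sides have entries of widely different sizes.

## 5. The Choice of the Shift

By (3), the smallest available shift always minimizes the iteration count. A trade-off appears only when the cost of solving with $M(\alpha)$ is included. We model the cost of one step by a given continuous function $C(\alpha)>0$ on an interval $[\alpha_-,\alpha_+]\subset(0,\infty)$, the same for all systems. For a shift $\beta$ fixed in advance in this interval, define its worst loss on long runs by
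$$\mathcal L(\beta)=\lim_{k\to\infty}\ \sup_{\mathrm{IT}(\alpha_-)\ge k}\ \sup_{\alpha_-\le\alpha\le\alpha_+}\frac{C(\beta)\,\mathrm{IT}(\beta)}{C(\alpha)\,\mathrm{IT}(\alpha)},$$
where the first supremum is over systems.

**Corollary 5.1.** *In either case,*
$$\mathcal L(\beta)=\max_{\alpha_-\le\alpha\le\alpha_+}\frac{C(\beta)}{C(\alpha)}\max\big\{1,(\beta/\alpha)^\gamma\big\}.$$

*Proof.* The upper bound follows from (3), because $\mathrm{IT}(\alpha)\ge k$ throughout the interval. For the lower bound, apply Theorem 4.3 with $\phi\equiv1$ and with $\phi(\alpha)=\alpha^\gamma$. $\square$

For example, let $C(\alpha)=\alpha^{-\delta}$. If $\delta\ge\gamma$, then $\mathcal L(\alpha_+)=1$, so lowering the shift gives no asymptotic saving on any system. If $0<\delta<\gamma$, the best shift that can be fixed in advance and its loss are
$$\beta=\alpha_+^{\delta/\gamma}\,\alpha_-^{1-\delta/\gamma},\qquad 
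\mathcal L(\beta)=(\alpha_+/\alpha_-)^{\delta(\gamma-\delta)/\gamma}.$$
In this second range, Theorem 4.3 also shows that the limiting curve of total work can have any number of local minima, and that its global minimum can lie at any prescribed shift.

## 6. Conclusions

For the exactly applied shift-splitting preconditioner, we have bounded the gain obtainable from a change of shift on every positive definite system. For a fixed ratio of shifts, the bound has the correct leading term and the correct order in its second term. We have also characterized all limiting curves of the GMRES iteration count against the shift.

The results do not cover restarted GMRES or the two-level preconditioners of [1], in which $M(\alpha)$ is replaced by an incomplete factorization. They do show that, with exact solves and minimal true residuals, the iteration count cannot oscillate as the shift grows. The exact constant in (4), and the corresponding law for matrices whose field of values lies in a given sector, remain to be determined.

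## References

[1] Z.-Z. Bai, J.-F. Yin and Y.-F. Su, A shift-splitting preconditioner for non-Hermitian positive definite matrices, *Journal of Computational Mathematics*, **24**:4 (2006), 539-552.

[2] Z.-Z. Bai and S.-L. Zhang, A regularized conjugate gradient method for symmetric positive definite system of linear equations, *Journal of Computational Mathematics*, **20**:4 (2002), 437-448.

[3] B. Beckermann, S.A. Goreinov and E.E. Tyrtyshnikov, Some remarks on the Elman estimate for GMRES, *SIAM Journal on Matrix Analysis and Applications*, **27** (2005), 772-778.

[4] B. Beckermann and A.B.J. Kuijlaars, Superlinear convergence of conjugate gradients, *SIAM Journal on Numerical Analysis*, **39** (2001), 300-329.

[5] Y. Cao, J. Du and Q. Niu, Shift-splitting preconditioners for saddle point problems, *Journal of Computational and Applied Mathematics*, **272** (2014), 239-250.

[6] M. Embree, Extending Elman's bound for GMRES, arXiv:2312.15022.

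[7] M.J. Gander, I.G. Graham and E.A. Spence, Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?, *Numerische Mathematik*, **131** (2015), 567-614.

[8] A. Greenbaum and L. Gurvits, Max-min properties of matrix factor norms, *SIAM Journal on Scientific Computing*, **15** (1994), 348-358.

[9] A. Greenbaum, V. Pták and Z. Strakoš, Any nonincreasing convergence curve is possible for GMRES, *SIAM Journal on Matrix Analysis and Applications*, **17** (1996), 465-469.

[10] G.G. Lorentz, Approximation by incomplete polynomials (problems and results), In: Padé and Rational Approximation (E.B. Saff and R.S. Varga, eds.), *Academic Press*, New York, 1977, pp. 289-302.

[11] P. Matalon and N. Spillane, Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES, arXiv:2506.17193.

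[12] J. von Neumann, Eine Spektraltheorie für allgemeine Operatoren eines unitären Raumes, *Mathematische Nachrichten*, **4** (1951), 258-281.

[13] Y. Saad, Iterative Methods for Sparse Linear Systems, 2nd Edition, *SIAM*, Philadelphia, 2003.

[14] E.B. Saff and R.S. Varga, The sharpness of Lorentz's theorem on incomplete polynomials, *Transactions of the American Mathematical Society*, **249** (1979), 163-186.

[15] M. Sion, On general minimax theorems, *Pacific Journal of Mathematics*, **8** (1958), 171-176.

[16] G. Szegő, Orthogonal Polynomials, 4th Edition, *American Mathematical Society*, Providence, 1975.
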